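# The approximation ratio of Ward's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for any Euclidean data set, the $k$-clustering induced by Ward's method has $k$-means cost at most $k^{O(\log k)}$ times the optimum, and that no polynomial in $k$ can replace this bound. More precisely, the worst-case factor in dimension $d$ is at most $k^{O(\log d)}$, and this is tight for all $d$ between a power of $\log k$ and $2^{(\log k)^{1/4}}$. In any fixed dimension the factor is $O(k)$. Although it is known to be constant on the line, it is already $\Omega(k^{3/7})$ in dimension fourteen.

*Key words:* Hierarchical clustering, Ward's method, $k$-means

## 1 Introduction

*Ward's method* [15] builds a hierarchical clustering of $n$ points in Euclidean space from the bottom up. It begins with $n$ singletons, and repeatedly merges the two clusters whose union adds least to the *$k$-means cost*, the sum of squared distances from the points to the means of their clusters. It has been a routine tool of data analysis for sixty years.

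The user of such a hierarchy typically looks at a few levels near the top. These levels come last, after nearly $n$ greedy and irrevocable decisions. Can the errors pile up without limit as the data set grows? Dasgupta and Long [5] raised this issue for the agglomerative heuristics they studied. They gave examples on which the induced $k$-clustering is a factor $\log k$ from optimal, and asked for upper bounds in terms of $k$ alone. For complete linkage, polynomial bounds have since been found. For Ward's method we know of no bound in terms of $k$, even for data in the plane.

Let $\alpha(k,d)$ be the supremum, over data sets in $\mathbf R^d$, of the ratio between the cost of Ward's $k$-clustering and the optimal $k$-means cost. Points may be repeated, and logarithms are to base two. All our results hold however ties are broken.

**Theorem 1** *For all $k,d\ge2$, we have $\alpha(k,d)\le k^{O(\log\min(k,d))}$. In particular, Ward's method is a $k^{O(\log k)}$-approximation, regardless of the number of points or dimensions.*

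One might suspect that the logarithm in the exponent is an artifact of the proof. Our main result is that it is not.

**Theorem 2** *There are constants $c,C>0$ such that for all large $k$, and all $d$ with $(\log k)^C\le d\le 2^{(\log k)^{1/4}}$,*
$$\alpha(k,d)\ \ge\ k^{c\log d}.$$

Thus $\alpha(k,d)=k^{\Theta(\log d)}$ throughout this range. Taking the largest $d$ gives a ratio of $2^{\Omega((\log k)^{5/4})}$, which exceeds every polynomial. The best previous lower bound, due to Großwendt, Röglin and Schmidt [8], is $\Omega((3/2)^d)$ with $k=2^d$, or about $k^{0.585}$.

The same authors proved that the ratio is constant on the line. Their results leave open the possibility that it is constant in each fixed dimension. We rule this out.

**Theorem 3** *For each fixed $d$, we have $\alpha(k,d)=O(k)$. On the other hand, $\alpha(k,14)=\Omega(k^{3/7})$.*

Theorems 1 and 2 have a common explanation. Suppose $2^i$ clusters remain. Their means lie near the convex hull of the $k$ optimal centers, where there is limited room, and so the next halving of their number can raise the cost only by a factor of roughly $1+(\log k)/i$. Once $i$ exceeds a polynomial in $d$ and $\log k$, there is so little room that the growth stops altogether. The product of the remaining factors is $k^{O(\log d)}$. For the lower bound, we construct data on which this rate of growth is sustained.

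## 2 Guarantees for agglomerative clustering

The hierarchical constraint itself is not to blame for these large factors. There are hierarchies which are within a constant factor of optimal at every level, both for maximum radius [5] and for $k$-means cost [10,12].

The linkage heuristics have mostly been judged by maximum diameter. In general metric spaces, single linkage has ratio $\Theta(k)$ [2,5], while the ratio of complete linkage is $\Omega(k)$ [2] and $O(k^{1.30})$ [4]. In fixed dimension, the bound for complete linkage drops to $O(\log k)$ [1], and in fact to a constant [7]. Ward's method, measured by its own cost function, is therefore worse in both respects. It does achieve a factor of two when the optimal clusters are well separated [8].

We now fix notation. A cluster $A$ has a weight $w_A$ (its number of points) and a mean $\mu_A$. Merging $A$ and $B$ raises the cost by
$$\Delta(A,B)=\frac{\|\mu_A-\mu_B\|^2}{1/w_A+1/w_B},$$
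which we call the *height* of the merge. The Lance–Williams formula [9] states that
$$\Delta(A\cup B,C)=\frac{(w_A+w_C)\Delta(A,C)+(w_B+w_C)\Delta(B,C)-w_C\,\Delta(A,B)}{w_A+w_B+w_C}.\tag{1}$$
It implies that successive heights never decrease. We view the merges as a forest whose nodes are clusters, and write $t(A)$ for the height at which $A$ is merged into something larger.

## 3 An upper bound

Fix an optimal set of $k$ centers, with cost $\mathrm{OPT}$, and let $o(x)$ be the center nearest to $x$. The centers span an affine subspace $H$. We use only that $\dim H\le d$, so we may assume $2\le d\le k$. Let $W_M$ be the cost of Ward's $M$-clustering, with $W_M=0$ for $M\ge n$.

For a cluster $A$, put $V_A=\sum_{x\in A}\|o(x)-\mu_A\|^2$. In any clustering of cost $W$, the triangle inequality gives
$$\sum_A V_A\le\big(\sqrt W+\sqrt{\mathrm{OPT}}\big)^2.\tag{2}$$

### 3.1 A first attempt

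**Lemma 4** *If $M>k$ clusters remain and the next merge has height $h$, then $(M-k)h\le(\sqrt{W_M}+\sqrt{\mathrm{OPT}})^2$. Consequently $W_k=O(M)\cdot(W_M+\mathrm{OPT})$ for every $M\ge k$.*

PROOF. Assign each cluster $A$ to the center $o$ nearest its mean, so that $w_A\|\mu_A-o\|^2\le V_A$. If $j\ge1$ clusters of total weight $w$ are assigned to $o$, then
$$\sum_A w_A\|\mu_A-o\|^2\ \ge\ \frac1w\sum_{\{A,B\}}w_Aw_B\|\mu_A-\mu_B\|^2\ \ge\ \frac hw\sum_{\{A,B\}}(w_A+w_B)=(j-1)h.$$
Summing over centers and using (2) gives the first claim.

For the second, let $E=M-k$ and $z_j=(j+1)W_{k+j}$. For $1\le j\le E$ and $\varepsilon=\sqrt{j/E}$, the first claim gives $jW_{k+j-1}\le(j+1+\varepsilon)W_{k+j}+2\,\mathrm{OPT}/\varepsilon$. Hence
$$z_{j-1}\le\big(1+1/\sqrt{jE}\big)z_j+2\sqrt{E/j}\cdot\mathrm{OPT}.$$
Since $\sum_{j\le E}j^{-1/2}\le2\sqrt E$, we get $z_0\le e^2(z_E+4E\cdot\mathrm{OPT})$. ∎

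Taking $M=n$ yields a ratio of $O(n)$. To do better we must use the geometry of the centers.

### 3.2 Counting clusters

Write $\mu_A=c_A+\nu_A$, where $c_A\in H$ is the mean of $o(x)$ over $A$. In any clustering, $\sum_Aw_A\|\nu_A\|^2\le\mathrm{OPT}$.

Consider a clustering in which all pairs have $\Delta\ge h>0$, and let $\rho_A=\sqrt{h/w_A}$. Then $\|\mu_A-\mu_B\|^2\ge\rho_A^2+\rho_B^2$. Call $A$ *quiet* if $\|\nu_A\|\le\rho_A/8$, and *noisy* otherwise. For quiet clusters, the closed balls $B(c_A,\rho_A/2)$ are disjoint.

**Lemma 5** *For $r\ge1$, the number of quiet clusters with $V_A\le rh$ is at most $k^{\lceil4r\rceil}$. It is also at most $k(Cr)^{d+1}$, for an absolute constant $C$.*

PROOF. Fix such a cluster and write $\rho=\rho_A$. For a random $x\in A$, the center $o=o(x)$ has mean $c_A$ and satisfies $\mathbb E\|o-c_A\|^2\le r\rho^2$.

The first bound is Maurey's sampling argument [11]. The average of $\lceil4r\rceil$ independent copies of $o$ falls in $B(c_A,\rho/2)$ with positive probability, and there are at most $k^{\lceil4r\rceil}$ possible averages.

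For the second bound, discard the at most $k$ clusters whose ball contains a center. For any other cluster, the center $a$ nearest to $c_A$ is at distance between $\rho/2$ and $\sqrt r\rho$. We claim that some center $a'$ within $8r\rho$ of $c_A$ has $\|a-a'\|\ge\rho/4$. Otherwise, let $Z$ be the component of $o-c_A$ in the direction of $c_A-a$. The event $\|o-c_A\|\le8r\rho$ has probability at least $63/64$ and forces $Z\le-\rho/4$. Its complement contributes at most $\rho/8$ to $\mathbb E|Z|$. This contradicts $\mathbb EZ=0$.

Number the centers by a farthest-first traversal [6]. Let $R_i$ be the distance from center $i$ to its predecessors, with $R_1=\infty$, and let $\ell=\|a-a'\|\in[\rho/4,9r\rho]$. The centers with $R_i>\ell/3$ come within $\ell/3$ of every center. So two distinct ones lie this close to $a$ and $a'$ respectively, and the later of the two has $R_i\le5\ell/3$. This center is within $O(r\rho)$ of $c_A$ and has $\rho/12\le R_i\le15r\rho$. Assign $A$ to it.

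The clusters assigned to one center fall into $O(1+\log r)$ dyadic ranges of $\rho_A$. By comparing volumes in $H$, each range holds at most $(O(r))^d$ of them. ∎

### 3.3 Levels of weight and height

At height $h$ there can be about $\mathrm{OPT}/h$ noisy clusters, and simply adding up their contributions would lose a factor $\log n$. The next lemma removes all dependence on $n$.

**Lemma 6** *For a large enough constant $C$ and $M_0=k(Cd)^{d+2}$, we have $W_{M_0}=O(d^4)\cdot\mathrm{OPT}$.*

PROOF. Stop the method at $M_0$ clusters. Let $W=W_{M_0}$ and $S=(\sqrt W+\sqrt{\mathrm{OPT}})^2$. For each integer $j$ such that $2^j$ is at most the last height, let *snapshot $j$* be the clustering just before the first merge of height at least $2^j$. Give each of its clusters the *value* $2^j$, and classify it as quiet or noisy using $h=2^j$. The number of merges of height at least $2^j$ is at most the size of snapshot $j$. So $W$ is at most the total value of all snapshots.

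A cluster has *class* $i$ if $2^i\le w_A<2^{i+1}$, and *type* $(i,j)$ if it also lies in snapshot $j$. The means of clusters of type $(i,j)$ are at least $D=2^{(j-i)/2}$ apart. Set
$$\Lambda=C_1d^2,\qquad K=2(4\Lambda+1)^d,\qquad L=\lceil\log K\rceil+8,$$
where $C_1$ is a large integer. In each tree of the forest, list the clusters of each type from left to right, and cut the list into consecutive *groups* of size $K$. Fewer than $K$ are left over. We bound three contributions to the total value.

*Quiet clusters.* In snapshot $j$, put $y=S/(k2^j)$. Lemma 4 gives $y\ge M_0/2k$. By (2), at most $S/(r2^j)$ clusters have $V_A>r2^j$. Apply the second bound of Lemma 5 with $r$ a small multiple of $y^{1/(d+2)}$. This shows that the quiet clusters have value $O(Sy^{-1/(d+2)})$. The sum over $j$ is $O(d)\cdot S\cdot(M_0/2k)^{-1/(d+2)}$, which is at most $(W+\mathrm{OPT})/4$ for large $C$.

*Noisy leftovers.* Let $\nu^*(x)$ be the largest $\|\nu_A\|$ over nodes $A$ containing $x$. Doob's maximal inequality gives $\sum_x\nu^*(x)^2\le4\,\mathrm{OPT}$. Fix a tree and a value of $D$, and suppose $p$ of its points have $\nu^*(x)>D/12$. Every noisy cluster with this $D$ consists of such points. Within a class the leftovers are disjoint, so their total weight over all classes is at most
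$$\sum_{i:\,2^i\le p}\min(p,K2^{i+1})=O(L)\,p.$$
Each has value at most $w_AD^2$. Summing over trees and over $D$ gives $O(L)\cdot\mathrm{OPT}$.

*Groups.* Define a norm by $\|z\|_*^2=\|z\|^2+16\Lambda^2\|z^\perp\|^2$, where $z^\perp$ is the component orthogonal to $H$. For a non-root node $Q$, let $t_*(Q)$ be the cost of its merge as measured in this norm. Then
$$\sum_Qt(Q)=2W,\qquad\sum_Qt_*(Q)\le2W+32\Lambda^2\,\mathrm{OPT}.$$

Consider a group of type $(i,j)$, with value $K2^j$. Say that it *uses* $Q$ if $Q$ contains some but not all of its members. A node is used by at most two groups of each type. A used node has class $i+s$ and satisfies $\lfloor\log t(Q)\rfloor=j+u$, for some $s,u\ge0$. Given $Q$, the pair $(s,u)$ determines the type.

If the group uses a node with $u\ge s+L$, charge the group's value, which is at most $K2^{-u}t(Q)$, to that node. Each $Q$ receives at most $8K2^{-L}t(Q)$ in all, so these groups have total value at most $W/16$.

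Otherwise, let $P$ be the lowest common ancestor of the group. The members with $\|\mu_A-\mu_P\|_*\le\Lambda D$ project onto $H$ as points at least $D/2$ apart in a ball of radius $\Lambda D$. There are at most $K/2$ of these, so
$$\sum_Aw_A\|\mu_A-\mu_P\|_*^2\ \ge\ \Lambda^2K2^j/2.\tag{3}$$

Write $\mu_A-\mu_P$ as the sum of the increments $\mu_Q-\mu_{Q'}$ over used nodes $Q\supseteq A$, where $Q'$ is the parent of $Q$. We have
$$\|\mu_Q-\mu_{Q'}\|_*^2=t_*(Q)\,(1/w_Q-1/w_{Q'}),$$
and the last factor telescopes along the path. By Cauchy–Schwarz, the increments of class $i+s$ therefore add up to a vector $z_{A,s}$ with $\|z_{A,s}\|_*^2\le2^{-i-s}\sum t_*(Q)$, the sum being over those same nodes.

The members inside such a node weigh at most $2^{i+1}\min(2^s,K)$. Hence $\sum_Aw_A\|z_{A,s}\|_*^2\le2a_s^2\tau_s$, where $a_s^2=\min(1,K2^{-s})$ and $\tau_s$ is the sum of $t_*(Q)$ over used nodes of class $i+s$. Since $\sum_sa_s=O(L)$, combining this with (3) gives
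$$K2^j\ \le\ \frac4{\Lambda^2}\Big(\sum_sa_s\sqrt{\tau_s}\Big)^2\ \le\ \frac{O(L)}{\Lambda^2}\sum_sa_s\tau_s.$$

For each $s$, a node is used by at most $2(s+L)$ of these groups, and $\sum_sa_s(s+L)=O(L^2)$. So their total value is $O(L^3/\Lambda^2)\,W+O(L^3)\,\mathrm{OPT}$. As $L=O(d\log\Lambda)$, the first term is at most $W/16$ for large $C_1$.

Altogether $W\le\frac38W+O(L^3)\,\mathrm{OPT}$, and $L^3=O(d^4)$. ∎

### 3.4 A performance guarantee

Suppose $M\ge2k$ clusters remain and the next height is $h>0$. We claim that
$$h\ \le\ \frac{O(1)}M\Big(\mathrm{OPT}+\frac{\log k}{\log M}\,W_M\Big).\tag{4}$$
For $M<k^{20}$ this follows from Lemma 4. Otherwise take $r=\lfloor\log M/(8\log k)\rfloor$, so that $k^{4r}\le M/2$. By Lemma 5, at least half the clusters are noisy or have $V_A>rh$. Therefore
$$M/2\le64\,\mathrm{OPT}/h+2(W_M+\mathrm{OPT})/(rh),$$
which gives (4).

Iterating (4) from $M_0$ down to $2k$ yields
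$$W_{2k}\ \le\ \big(W_{M_0}+O(\log M_0)\,\mathrm{OPT}\big)\cdot\Big(\frac{\log M_0}{\log k}\Big)^{O(\log k)}\ \le\ d^{O(\log k)}\,\mathrm{OPT}.$$
Lemma 4 loses a further factor $O(k)$, and Theorem 1 follows. For the upper bound in Theorem 3, combine Lemma 6 directly with Lemma 4, taking $M=M_0$.

## 4 Worst-case performance of Ward's method

### 4.1 A bad case in fourteen dimensions

We will use points with rational weights. These can be simulated by duplicates, which are merged first at no cost.

A *plan* is a finite forest of weighted points with the following properties.

- Each internal node has the total weight and the mean of its children.
- All pairs of its children have the same positive value of $\Delta$, called the height of the node. Leaves have height zero.
- Heights increase strictly toward the roots.

Let $t(A)$ be the height of the parent of $A$. For the roots, let it be a common number larger than all heights. The *lifetime* of $A$ is the interval $(\mathrm{height}(A),t(A)]$. A plan is *valid* if
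$$\Delta(A,B)>\min(t(A),t(B))\tag{5}$$
whenever $A\ne B$ have intersecting lifetimes and no common parent.

**Lemma 7** *When run on the leaves of a valid plan, Ward's method passes through the clustering given by the roots.*

PROOF. Go through the positive heights $h$ in increasing order. Suppose the current clusters are the nodes whose lifetimes contain $h$. Children of the same node of height $h$ have $\Delta=h$, and all other pairs have $\Delta>h$. By (1), this pattern persists as such children are merged. So exactly the nodes of height $h$ are formed next. ∎

Our first example adapts the cubes of [5,8] by reusing coordinates at different scales. For each integer $j$, let $\xi_j=2^{3j/14}$, and let $e_j$ be coordinate vector number $j\bmod14$. Successive values of $\xi_j$ along one coordinate differ by a factor of eight.

Let $k=2^p$. The data consist of the $k$ points $\sum_{j=1}^p\pm\xi_je_j$, each of weight one, together with $k$ very heavy *anchors*, obtained by adding $\sum_{j\le0}\xi_je_j$ to each of them. The optimal $k$-clustering has cost $O(k)$.

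In the plan, the anchors are isolated roots and the light points form a binary tree. Its nodes at level $l$ are $\sum_{l<j\le p}\pm\xi_je_j$. They have weight $2^l$ and $t=2^{l+1}\xi_{l+1}^2$. Nonsiblings at level $l$ are more than $2\xi_{l+1}$ apart, as (5) requires.

Now compare a node at level $l$ with any anchor. For each $j$ with $l-14<j\le l$, they differ by at least $\frac67\xi_j$ in direction $e_j$. Their squared distance is therefore at least
$$\frac{36}{49}\cdot\frac{63/64}{2^{3/7}-1}\cdot\xi_{l+1}^2\ >\ 2.09\,\xi_{l+1}^2.$$
So the plan is valid if the anchors are heavy enough. Ward's $(k+1)$-clustering then costs at least $2^p\xi_p^2=k^{10/7}$. For other values of $k$, add distant singletons. This proves Theorem 3.

### 4.2 Halving trees

In that example, each merge doubled the number of centers involved. To get beyond polynomial factors, we need very deep trees whose leaves lie near a small set of locations. Our locations will be sparse vectors.

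A *halving tree* is a complete binary tree of vectors in which the children of a node $z$ are $z\pm u$. We call $u$ the *step*. The first construction uses a vertex argument in the manner of Beck and Fiala [3].

**Lemma 8** *Let $y\in\mathbf R^D$ have $\|y\|_1=\ell$, and let $s\ge1$ and $\tau>0$. There is a halving tree rooted at $y$, of depth at most $2\ell^2/(s\tau^2)+3\log D$ and with steps of length at most $\tau$, whose leaves have $\ell_1$ norm $\ell$ and at most $s+12$ nonzero coordinates.*

PROOF. By symmetry assume $y\ge0$. At a node $z$, call coordinate $i$ *active* if $0<z_i<\ell/s$. If at most twelve coordinates are active, take only zero steps from here on. Otherwise let $u$ be a vertex of the polytope of vectors supported on the active coordinates with
$$|u_i|\le z_i,\qquad\sum u_i=\sum u_iz_i=\sum u_i/z_i=0.$$
Take the step $u$, shortened to length $\tau$ if it is longer. Both children are nonnegative and have $\ell_1$ norm $\ell$. Inactive coordinates never change.

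Coordinates that begin active stay below $2\ell/s$, so the sum of their squares is at most $2\ell^2/s$. This sum never decreases, and it grows by $\tau^2$ at every shortened step.

At a vertex, all but three active coordinates have $u_i=\pm z_i$. By the last equation, the numbers of plus and minus signs differ by at most three. So an unshortened step zeroes at least a quarter of the active coordinates in each child. A path therefore has at most $3\log D$ such steps. ∎

For Ward's method to follow a halving tree, cousins must be farther apart than siblings. We arrange this with a Euclidean version of a tree code [14], built from dyadic blocks like the code of Evans, Klugerman and Schulman. The code must then be made sparse in its turn.

**Lemma 9** *Let $J\ge4$ be a constant, $m$ large, $s\ge m^3$ and $D=2^{O(m)}$. There is a space $Q$ of dimension $O(m2^m)$, with a coordinate subspace $Q^\circ$ of constant dimension, such that the following holds. Suppose $m^4\le T\le2^m$, $\delta>0$, and $y\in\mathbf R^D$ has $\|y\|_1^2\le Ts\delta^2/1000$. Then $y$ is the root of a halving tree in $\mathbf R^D\oplus Q$, of depth between $T$ and $3T$, with these properties.*

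*(a) All steps into depth $i$ have the same length $\delta_i$, where $\delta=\delta_1\ge\delta_2\ge\cdots\ge\delta/m$.*

*(b) Nonsiblings at depth $i$ are at squared distance at least $5\delta_i^2$.*

*(c) Nodes of depth at most $J$ have $\mathbf R^D$-component $y$. For nodes of depth at least $J$, the $Q^\circ$-component is $\delta$ times one of $2^J$ fixed vectors of length $\sqrt J$.*

*(d) Each leaf can be written $x+e$, where $x$ has $O(s)$ nonzero coordinates, $e\perp Q^\circ$, and*
$$\|x\|_1\le\|y\|_1+O(m\sqrt T\delta),\qquad\|e\|\le2\delta,\qquad\|e\|_1=O(m\sqrt T\delta).$$

PROOF. Recall that a space of dimension $O(P)$ contains $2^P$ unit vectors whose pairwise inner products are at most $1/10$ in absolute value. Call such vectors *spread*.

The tree is built in stages. Stage $p$ has $T_p$ levels, with steps of length $\delta/p$, where $T_1=T$ and $T_{p+1}=\lceil T_p/2\rceil$. The first stage with $T_p\le m^2$ is the last. So there are at most $m$ stages and at most $3T$ levels. Each stage has its own blocks of coordinates in $Q$.

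The first four levels of a stage (in stage one, the first $J$) are *tag levels*. Each has a private block, in which the nodes of the preceding level take steps in spread directions. The tag blocks of stage one make up $Q^\circ$, and their directions are fixed once and for all. Later tag blocks have dimension $O(T)$.

At any other level $i$ of the stage, the step has two orthogonal parts.

- The *thinning part* follows Lemma 8, with $\tau=\delta/(10p)$. In stage one it is applied to $y$, with sparsity parameter $s$. In each later stage it is applied to the sum of the address parts of the previous stage, with sparsity parameter $C'm^2$.
- The *address part* brings the length of the step up to $\delta/p$. Let $P(i)$ be eight times the largest power of two dividing $i$. The address part lies in a block of dimension $O(P(i))$, indexed by the pair $(P(i),\,i\bmod P(i))$. For each possible current component $z$ in this block, fix $2^{P(i)}$ spread directions orthogonal to $z$. Choose among them according to the last $P(i)$ signs on the path from the root.

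There are four address blocks for each period $P$, and each is used $O(T_p/P)$ times. Since every step is orthogonal to the current component, a block ends with length $O(\sqrt{T_p/P})\,\delta/p$, and hence with $\ell_1$ norm $O(\sqrt{T_p})\,\delta/p$. The whole address vector of the stage thus has $\ell_1$ norm $O(m\sqrt{T_p})\,\delta/p$.

By Lemma 8, the next stage thins this vector in $O(T_p/C')+O(m)$ levels, which fit within that stage if $C'$ is a large constant. In stage one, $y$ needs only $T/5+O(m)$ levels. The address vector of the last stage has $O(m^2)$ coordinates and needs no thinning.

Let $e$ be the sum of the tag steps after stage one. Then $\|e\|^2\le4\delta^2\sum_{p\ge2}p^{-2}\le4\delta^2$. The rest of the leaf has $O(s+m\cdot m^2)=O(s)$ nonzero coordinates. This gives (a), (c) and (d).

For (b), take two nonsiblings at the same level of stage $p$, and measure squared distances in units of $(\delta/p)^2$.

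Suppose first that their paths diverged before this stage. Each tag level of the stage contributes at least $1.8$, so four of them suffice. If fewer than four have elapsed, no thinning has yet occurred in this stage. Their ancestors at the end of the previous stage then contribute a further $4$, by induction.

Now suppose the paths diverged at level $i_0$ of this stage, and the current level is $i_0+a$, with $a\ge1$. Call a level $i\in[i_0,i_0+a]$ *good* if it is a tag level or if $P(i)>a$. The block of a good level is used at no other level of this interval, so the two paths enter level $i$ with the same component in it.

If $i_0$ is good, it contributes at least $4\cdot0.99$. At any other good level the two paths take different spread directions, which contributes at least $1.8\cdot0.99$. If $a<8$, all levels are good. If $a\ge8$, take the power of two in $(a/8,a/4]$. The interval $(i_0,i_0+a]$ contains at least four multiples of it, and these are good. In both cases the total exceeds five. ∎

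### 4.3 The data set

We describe a plan from the roots down. Most nodes are *satellites*, which lie near one of a small set of centers. Many satellites share a center, and are kept apart by nearly orthogonal displacements.

A satellite is split in one of two ways. *Shedding* moves almost all of its weight closer to the center, while throwing a little of it farther out. *Carrying* takes a satellite that has been thrown far out and distributes it among new centers, at a much smaller distance.

**Parameters.** Let $b$ be the reciprocal of a large integer, let $\gamma>0$ be sufficiently small in terms of $b$, and let $J=\lceil2b^{-6}\gamma^{-2}\rceil$. These are absolute constants. Constants hidden in $O(\cdot)$ may depend on them, except in expressions of the form $O(b^j)$. Let $m$ be large and $s\ge m^3$, and suppose that $N=sm$ satisfies $N^3\le2^m$.

Every node belongs to a *generation* $g\ge0$. Generation $g$ has a length scale $L_g=(5b^{-3})^g$ and its own coordinates $E_g\oplus Q_g$. Here $Q_g$ is a copy of the space in Lemma 9, with subspace $Q_g^\circ$. In this section the *class* of a weight $w$ is $\lceil\log(1/w)\rceil$. All classes will lie between $N^2$ and $2^{m+1}$, and the total weight will be at most one.

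**Directions.** These come from Reed–Solomon codes [13]. Fix a prime $q\in[2^m,2^{m+1}]$, and let $r_i=\lceil2b^{-6}i/m\rceil\le q$. A polynomial $\phi$ over $\mathbf F_q$ determines a unit vector with equal entries in the $r_i$ coordinates $(a,\phi(a))$, $1\le a\le r_i$. Distinct polynomials give vectors with inner product at most $\deg(\phi-\phi')/r_i$.

A *fresh simplex* $\zeta_1,\dots,\zeta_f$, for nodes of generation $g$ and class $i$, is obtained as follows. Take an unused vector of the above kind, and tensor it with the unit vectors proportional to $e_a-\frac1f\mathbf 1\in\mathbf R^f$, for $1\le a\le f$. Place the result in a block of $E_g$ reserved for class $i$. The vertices sum to zero, have mutual inner products $-1/(f-1)$, and have $\ell_1$ norm at most $2\sqrt{r_i}$.

Any non-root node that receives a fresh vector will weigh at most half as much as its parent. So the recipients of class $i$ are disjoint, and there are at most $2^i$ of them. We can therefore use $\lceil i/m\rceil$ high coefficients of $\phi$ to number the operation that draws the simplex, and $\lfloor i/2m\rfloor$ low coefficients to number the simplices within that operation. This has three consequences.

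- (F1) Fresh vectors of different classes are orthogonal.
- (F2) Vertices of different simplices have inner product at most $b^6$ in absolute value.
- (F3) If one operation draws $2^{O(i/N)}$ simplices of class $i$, then among these the bound improves to $O(1/N)$.

**Roots.** A satellite $A$ has a center $x_A$, a displacement $v_A=\mu_A-x_A$, and an *energy* $\pi_A=w_A\|v_A\|^2$. The plan has $k\le2^{N^2}$ roots. Each is a satellite of generation zero, with weight $2^{-N^2}$, center $0$, and displacement $\zeta/2$, where $\zeta$ is a vertex of its own fresh two-vertex simplex. For a root, set $t(A)=\pi_A/2$.

A satellite of weight less than $2^{-2^m}$ is a leaf. Any other satellite, with weight $w$, displacement $v$ and generation $g$, sheds if $\|v\|<L_g$ and is carried otherwise.

**Shedding.** The children are satellites with the same center and generation. One is the *core*, with weight $(1-b^2)w$ and displacement
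$$\Big(1-\frac b{2\sqrt{1-b^2}}\Big)v.$$
The other $f=b^{-4}$ are *fragments*, with weights $b^6w$ and displacements
$$\Big(1+\frac{\sqrt{1-b^2}}{2b}\Big)v+\frac{\|v\|\sqrt{f-1}}{2b}\,\zeta_a,$$
where the $\zeta_a$ form a fresh simplex. By (F1) they are orthogonal to $v$.

Direct calculation shows that the mean is preserved, and that every pair of children has $\Delta=h:=w\|v\|^2/4$. The core has energy $4\theta h$, where
$$\theta=\big(\sqrt{1-b^2}-b/2\big)^2=1-b+O(b^2).$$
Each fragment has energy $h\big(1+4b^5\sqrt{1-b^2}+3b^6\big)$, and its displacement has length at most $b^{-3}\|v\|$. Successive cores shed at heights that decrease by the factor $\theta$. Their displacements shrink, so only fragments are ever carried.

**Carrying.** Let the satellite be $Y$, of class $i$. Put
$$\delta=\gamma L_g,\qquad\iota=b^{-7}\delta,\qquad T=\lceil16000\,b^{-6}\gamma^{-2}r_i/s\rceil=\Theta(i/N).$$
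Then $m^4\le T\le2^m$. Take the tree of Lemma 9 rooted at $\mu_Y$, with new coordinates in $Q_{g+1}$. Shift two copies of it by $\pm\iota\zeta$, where $\pm\zeta$ is a fresh simplex in $E_{g+1}$. The roots of the copies are the children of $Y$, and weights halve at every level. The nodes of the copies are *carriers* of generation $g+1$, and their *depth* is measured within the copy.

The height of $Y$ is $w\iota^2$. A carrier $A$ of depth $l\ge1$ has $t(A)=2w_A\delta_l^2$.

Finally, let $\delta_*$ be the last step length, and let $Z$ be a carrier at the bottom, located at $x+e\pm\iota\zeta$. Round the coordinates of $x$ outside $Q_{g+1}^\circ$ toward zero, to multiples of $\delta/D$, where $D$ is the total dimension. Call the result $x'$. Then $v'=\mu_Z-x'$ is the sum of $\pm\iota\zeta$ and a vector of length at most $3\delta$ orthogonal to $E_{g+1}$.

Split $Z$ into $f'=\lceil b^{-4}\iota^2/\delta_*^2\rceil=O(m^2)$ fragments of equal weight. These are satellites of generation $g+1$, with center $x'$ and displacements
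$$v'+\delta_*\sqrt{f'-1}\,\zeta_a,$$
for a fresh simplex $(\zeta_a)$. The height of $Z$ is $h=w_Z\delta_*^2$. Each fragment has energy
$$h\Big(1+\frac{\|v'\|^2/\delta_*^2-1}{f'}\Big)=h\big(1+b^4+O(b^{18})\big),$$
and its displacement has length at most $2b^{-9}\gamma L_g$.

**Lemma 10** *The construction is a plan in dimension $2^{O(m)}$, with $2^{O(N)}$ distinct centers. Every satellite $A$ of generation $g$ and class $i$ satisfies the following.*

*(i) $\|v_A\|\le b^{-3}L_g$, $\ \|v_A\|_1\le3\sqrt{r_i}\,\|v_A\|$, and $\|x_A\|_1\le\sqrt{r_i}\,L_g$.*

*(ii) $x_A\perp E_g$ and $v_A\perp Q_g^\circ$. The part of $v_A$ outside $E_g$ has length at most $3b^7\|v_A\|$.*

*(iii) If $A$ is a fragment, then $(1+3b^5)\,t(A)\le\pi_A\le2t(A)$. The part of $v_A$ inherited from its parent has length at most $2b^2\|v_A\|$.*

PROOF. We use induction from the roots. Parts (ii) and (iii), and the first inequality of (i), can be read off the formulas above. Shedding preserves the second inequality of (i), because $3\cdot2b^2+2\le3$.

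When $Y$ is carried, (i) gives $\|\mu_Y\|_1\le4b^{-3}\sqrt{r_i}L_g$, so Lemma 9 applies. Since $N\ge m^4$, we have $m\sqrt T=o(\sqrt{r_i})$. Lemma 9(d) then gives both $\ell_1$ bounds for the new satellites.

Heights decrease away from the roots. In particular, a fragment that sheds has height $\pi_A/4<t(A)$, and one that is carried has height $w_A\iota^2<w_AL_g^2/2\le t(A)$. Weights decrease geometrically, so the forest is finite.

There are at most $2^m+1$ generations, each with $2^{O(m)}$ coordinates. A center of generation $g\ge1$ has one of $2^J$ components in $Q_g^\circ$. Apart from this it has $O(s)$ nonzero coordinates, each with $2^{O(m)}$ possible values. So there are $2^{O(sm)}$ centers. ∎

### 4.4 The cost

**Lemma 11** *The clustering given by the roots costs at least $2^{\Omega(mN)}$ times as much as assigning every leaf to its center.*

PROOF. Let $\lambda=c'N$ for a small constant $c'>0$. Give a satellite of generation $g$ the potential
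$$\Phi(A)=w_A\,L_g^2\,\big(\|v_A\|/L_g\big)^{1/4}\,\big(\log(1/w_A)\big)^\lambda.$$
We claim that neither operation increases the total potential.

Shedding raises $\log(1/w)\ge N^2$ by $O(1)$. So it multiplies the potential by at most
$$\big((1-b/2)^{1/4}+b^2\cdot b^{-3/4}\big)(1+o(1))\ \le\ \big(1-b/8+b^{5/4}\big)(1+o(1))\ \le\ 1.$$

Carrying raises $\log(1/w)$ by $O(T)$, that is, by a factor $1+O(1/N)$. For small $c'$, this at most doubles the last factor of $\Phi$. So the potential is multiplied by at most
$$2\cdot25b^{-6}\cdot(2b^{-9}\gamma)^{1/4},$$
which is at most one for small $\gamma$.

A root of weight $w_0$ has $\Phi\le w_0N^{2\lambda}$, and its cost is at least its height, $w_0/16$. By Lemma 10(i), a leaf has energy at most $b^{-6}2^{-m\lambda}\Phi$. The ratio in question is therefore at least
$$\frac{b^6}{16}\Big(\frac{2^m}{N^2}\Big)^\lambda\ \ge\ \frac{b^6}{16}\,2^{m\lambda/3}.\qquad∎$$

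### 4.5 The order of the merges

**Lemma 12** *The plan is valid.*

PROOF. Let $A\ne B$ be nonsiblings with intersecting lifetimes, and let $h=\min(t(A),t(B))$. Neither node is an ancestor of the other. We must show that
$$\|\mu_A-\mu_B\|^2>h/w_A+h/w_B.\tag{6}$$

Let *system $g$* consist of the satellites of generation $g$, the carriers of generation $g$ with positive depth, and the carriers of generation $g+1$ with depth at most $J$. Every node lies in one system or in two consecutive ones. Write $P_g$ for projection onto $E_g$, and define the *slack* of $A$ in system $g$ by
$$\sigma_A=1-\frac h{w_A\|P_g\mu_A\|^2}.$$

The slack is at least $1/3$ for roots and cores. The same holds for carriers, whose projections are $\pm\iota\zeta$ or, by Lemma 9(c), the projection of the satellite being carried. By Lemma 10, a fragment has slack at least $2b^5$. Call a fragment *tight* if $t(A)<h/\theta$. Every node other than a tight fragment has slack at least $b/2$.

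*Case 1: $A$ and $B$ share no system.* Say $A$ is in the higher systems, and let $g$ be the lowest system containing it. Let $\delta=\gamma L_{g-1}$ and $\iota=b^{-7}\delta$. Then $A$ has a component of length $\sqrt J\delta$ in $Q_g^\circ$.

The node $B$ either belongs to a generation below $g$, or is a carrier of generation $g$ and depth zero. So it has no component in $Q_g^\circ$, and it satisfies $\|P_g\mu_B\|\le\iota$ and $h/w_B\le b^{-6}L_{g-1}^2$. With $\rho=\|P_g\mu_A\|$,
$$\|\mu_A-\mu_B\|^2\ \ge\ \rho^2-2\rho\iota+J\delta^2\ \ge\ (1-\sigma_A)\rho^2-\iota^2/\sigma_A+2b^{-6}L_{g-1}^2.$$
The first term on the right equals $h/w_A$, and $\iota^2/\sigma_A<b^{-6}L_{g-1}^2$. This gives (6).

*Case 2: both lie in system $g$.* Let $\kappa$ be the absolute cosine of the angle between $P_g\mu_A$ and $P_g\mu_B$. By the inequality of arithmetic and geometric means, (6) holds if
$$\kappa<\sqrt{\sigma_A\sigma_B}.\tag{7}$$

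Divide the system into *lines*, as follows.

- A root or fragment begins a line. The line also contains its successive cores or, if it is carried, the resulting carriers of depth at most $J$.
- The positive-depth carriers of generation $g$ that come from a single carry form one line.

The lines are arranged in a forest: the parent of a fragment's line is the line containing the fragment's parent. Within a line, all projections onto $E_g$ are parallel. The unit direction of a child line is a combination of its fresh vector and its parent's direction, and the latter has coefficient at most $2b^2$ in absolute value.

Suppose the lines of $A$ and $B$ are at distance $j\ge1$ in this forest, possibly infinite. Then
$$\kappa=O\big(b^{2\min(j,3)}\big).$$
To see this, expand both directions in fresh vectors as far as their lowest common ancestor, or completely if there is none. The ancestor's direction contributes at most $(2b^2)^j$, and by (F1) it is orthogonal to all the fresh vectors below it. Two vertices of the same simplex can occur only directly below the ancestor, and they contribute $O(b^4)(2b^2)^{j-2}$. By (F2), all other terms add up to $O(b^6)$.

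There are now four possibilities.

*Distance at least three.* Here $\kappa=O(b^6)$ and both slacks are at least $2b^5$, so (7) holds.

*Distance zero.* The nodes are carriers from the same carry. They have equal depth, since their lifetimes meet. If they lie in the same copy of the tree, Lemma 9(b) gives (6). Otherwise they are at least $2\iota$ apart, which also suffices.

*Distance one.* Say $A$ is in the parent line. It is not an ancestor of $B$, so it is a core or a carrier, and is not tight. It cannot be a carrier, because then its height would be at least $t(B)$ and the lifetimes would be disjoint. If $B$ is a fragment, then $A$ is a proper descendant of the core that is $B$'s sibling, so $t(A)\le\theta\,t(B)$. Thus $B$ is not tight either. Since $\kappa=O(b^2)$ and both slacks are at least $b/2$, we get (7).

*Distance two.* Here $\kappa=O(b^4)$, while $\sqrt{\sigma_A\sigma_B}\ge b^3$ unless both nodes are tight fragments. So suppose they are. Neither is an ancestor of the other, so their lines are siblings.

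They cannot have been shed by different nodes of one line, since their values of $t$ would then differ by a factor of at least $1/\theta$. So they come from different bottom carriers $Z,Z'$ of one carry. Let $\zeta,\zeta'$ be their fresh vectors. By (F1) and (F3),
$$\|\mu_A-\mu_B\|^2=\|\mu_Z-\mu_{Z'}\|^2+\delta_*^2(f'-1)\|\zeta-\zeta'\|^2\ \ge\ \delta_*^2\big(4+2(f'-1)-O(f'/N)\big).$$
As $f'=O(m^2)$ and $N\ge m^4$, this exceeds $2f'\delta_*^2=h/w_A+h/w_B$. ∎

We can now prove Theorem 2. Given $k$ and $d$, take
$$m=\lfloor c_0\log d\rfloor,\qquad s=\lfloor c_0(\log k)/m\rfloor,$$
for a small constant $c_0>0$. Then $N=\Theta(\log k)$ and $k\le2^{N^2}$. The upper bound on $d$ gives $s\ge m^3$, and the lower bound gives $N^3\le2^m$.

By Lemma 10, the data lie in $\mathbf R^d$ and have at most $k$ centers. By Lemmas 7 and 12, Ward's $k$-clustering consists of the $k$ roots. By Lemma 11, its cost exceeds the optimum by a factor of $2^{\Omega(mN)}=k^{\Omega(\log d)}$.

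## 5 Practical issues and open questions

### 5.1 Data sets of moderate size

By Lemma 4 the ratio is always $O(n)$, so superpolynomial behavior requires superpolynomially many points. The examples of Theorem 2 limit what can be proved about the method, but they do not predict its behavior on ordinary data. Which natural assumptions, weaker than the separation conditions of [8], restore a constant factor?

### 5.2 Other dimensions

When the dimension is unrestricted, we have placed the ratio between $2^{\Omega((\log k)^{5/4})}$ and $2^{O((\log k)^2)}$. We do not know the right exponent. At the other extreme, the ratio is constant in dimension one and polynomial in dimension fourteen. Is it bounded in the plane?

### 5.3 Other heuristics

Dasgupta and Long [5] also consider the rule that merges the two clusters with the closest means, judged by cluster diameter. Section 3 relies on the merge heights adding up to the cost, and this fails for that rule. Can its ratio also be superpolynomial?
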